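# ROOT-n ESTIMATION WITH A FUNCTIONAL COVARIATE WHEN THE RESPONSES ARE M.A.R.: THE EXACT SMALL-BALL CONDITION AND THE CRITICAL DIMENSION EIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A scalar response with bounded conditional variance is missing at random given a covariate in the unit ball of an infinite-dimensional Hilbert space. The regression operator and the inverse response probability are bounded and have Fréchet–Hölder orders $s,t>0$. Balls of radius $h$ centred in the support have probability at least $\varphi(h)$. Put $\rho=\min(s,2)+\min(t,2)$. We prove that the mean response can be estimated at rate $n^{-1/2}$, uniformly over this model, if and only if $h^{2\rho}/\varphi(h)$ stays bounded as $h\to0$. A uniformly efficient estimator exists if and only if this ratio tends to zero. Hence, when $\varphi(h)\asymp h^d$ with $d>8$, no order of smoothness gives the root-n rate. Whenever that rate is attainable, a multiscale nearest neighbour local linear estimator attains it without tuning. Above the threshold we find the minimax rate up to a logarithmic factor for fractal $\varphi$, and up to constants for exponential $\varphi$. An application to the marginal hazard function is given.*

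**Keywords:** *functional data; missing at random; small-ball probability; local linear method; nearest neighbours; minimax rate; hazard function.*

## 1. INTRODUCTION

Nonparametric statistics for functional data describes a random curve through its small-ball probabilities; see Ferraty and Vieu [1]. For regression, the resulting lower bounds are given by Mas [2] and Meister [3]. Local linear and local polynomial estimators are studied by Baíllo and Grané [4], Ferraty and Nagy [5] and Jirak et al. [6].

When some responses are missing at random (M.A.R.), a basic use of these smoothers is to recover the mean, the distribution or the hazard of the response in the whole population. Ferraty, Sued and Vieu [7] gave sufficient conditions for two kernel estimators of the mean to be root-n consistent. Bouabça, Bouabsa and Bellatrach [8] proposed a local linear nearest neighbour estimator of the conditional hazard for such data. They recalled the problem of the mean, and left open how much local linear smoothing gains in incomplete samples. Behind this lies a more basic question: for which small-ball functions can any method repair the missing responses at the parametric rate?

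In $\mathbb R^d$, with nuisance functions of orders $s$ and $t$, Robins et al. [9] showed that $s+t\ge d/2$ is necessary. Higher order influence functions give the root-n rate under smoothness conditions on the covariate density [10]. Liu, Mukherjee, Newey and Robins [11] removed those conditions for $s+t>d/2$, using U-statistics of growing order and regularity conditions on a basis. In finite dimension, therefore, enough smoothness always restores the parametric rate. Regression bounds in terms of intrinsic dimension do not settle the functional case: those of [12] stop at Lipschitz smoothness, and those of [13] involve the ambient dimension.

We answer the question for every small-ball function, for a bounded covariate and under positivity. The threshold is $\varphi(h)\asymp h^{2\rho}$ with $\rho=\min(s,2)+\min(t,2)$, and the boundary case is decided as well. For fractal covariates, Lipschitz nuisance functions allow root-n estimation up to dimension four. Second order smoothness, exploited by local linear fitting, raises this to eight. Further Fréchet smoothness adds nothing.

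The main tool is an inequality for a doubly robust estimator whose nuisance functions are fitted by one pass of stochastic gradient descent. Up to a term of order $1/n$, its mean squared error is bounded by the product of two squared *approximation* errors. The inequality holds for every covariate law and every bounded positive semidefinite kernel. It needs no density, no eigenvalue condition and no higher order U-statistic. To our knowledge it is new in finite dimension too.

Several ingredients are borrowed. The doubly robust form comes from [14]. Fitting the two nuisance functions on separate folds is due to Newey and Robins [15]; see also [16]. Our estimates for the recursion adapt arguments from [17–19], and the nested nets are those of [20]. The lower bounds use correlated signs as in [9], and moment matching as in [21, 22].

Section 2 presents the model and the estimator. Section 3 contains the results and their proofs. Section 4 treats the hazard function.

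## 2. MODEL, NOTATION AND ASSUMPTIONS

### 2.1. MODEL AND ESTIMATOR

Let $\mathcal F$ be a separable Hilbert space, infinite-dimensional unless stated otherwise, with closed unit ball $\mathbb B$. Let $(A_i,B_i,\omega_i)_{i\le n}$ be independent copies of $(A,B,\omega)\in\mathbb B\times\mathbb R\times\{0,1\}$. We observe $(A_i,\omega_i,\omega_iB_i)$, and throughout we assume the M.A.R. condition
$$\mathbb P(\omega=1\mid A,B)=\varrho(A).$$
Write $\mu$ for the law of $A$, and put
$$r(a)=\mathbb E[B\mid A=a],\qquad q=1/\varrho,\qquad \theta=\mathbb EB,\qquad \langle f,g\rangle_P=\mathbb E[\omega f(A)g(A)].$$
The corresponding norm is $\|\cdot\|_P$. Let
$$\psi=r(A)+\omega q(A)(B-r(A)),$$
and let $\bar\psi_n$ be its sample mean. The variable $\psi-\theta$ is the efficient influence function of the nonparametric M.A.R. model [14]. We call $\hat\theta$ *uniformly efficient* on a class of laws if $n\,\mathbb E(\hat\theta-\bar\psi_n)^2\to0$ uniformly on that class.

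We take $n=6m$. Discarding up to five observations changes $\bar\psi_n$ by $O(1/n)$ in $L^2$ and affects no result. Split the sample into three folds $I_1,I_2,I_3$, and each fold into two halves of size $m$.

**Step 1: the kernel.** Let $X_1,\dots,X_m$ be the curves in the first half of a fold. Ties are always broken by the sample order.

Put $\mathcal N_0=\{X_1\}$. For $l\ge1$, enlarge $\mathcal N_{l-1}$ greedily to a maximal set $\mathcal N_l$ of these curves with mutual distances greater than $2^{1-l}$. For large $l$, $\mathcal N_l$ is the set $\mathcal N_\infty$ of all these curves. The parent of a point of $\mathcal N_{l+1}$ is its nearest point in $\mathcal N_l$. Every point is then within $2^{2-l}$ of its ancestor in $\mathcal N_l$.

Let $M=\lceil\log_2m\rceil$. For $0\le j\le M$ put
$$l_j=\sup\{l:|\mathcal N_l|\le2^j\},\qquad R_j=2^{2-l_j},\qquad R_{-1}=4 .$$
The radii $R_j$ are nonincreasing and $R_M=0$.

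For $x\in\mathbb B$, let $\Delta(x)$ be the distance from $x$ to its nearest neighbour among the $X_i$. Let $c_j(x)$ be the ancestor of that neighbour in $\mathcal N_{l_j}$, so that
$$\|x-c_j(x)\|\le\Delta(x)+R_j. \tag{1}$$
With $E_{j,c}=\{x:c_j(x)=c,\ \Delta(x)<R_{j-1}\}$, define
$$K(x,y)=\sum_{j=0}^M\frac1{5(1+M-j)^2}\sum_{c\in\mathcal N_{l_j}}1_{E_{j,c}}(x)\,1_{E_{j,c}}(y)\;G\!\left(\frac{\langle x-c,y-c\rangle}{4R_{j-1}^2}\right), \tag{2}$$
where terms with $R_{j-1}=0$ are omitted. Our default is the local linear choice $G(z)=1+z$. We also allow $G(z)=e^z$. In both cases $K$ is positive semidefinite, and (1) gives $K(x,x)\le e\pi^2/30<1$.

**Step 2: one pass through the data.** Number the second half of the fold $1,\dots,m$. For a step size $\eta\in(0,1/2]$ and inputs $Z_i$, put $g_0=0$ and
$$g_i=g_{i-1}+\eta\,\big(Z_i-\omega_ig_{i-1}(A_i)\big)K(A_i,\cdot),\qquad \hat g=\frac1m\sum_{i=0}^{m-1}g_i. \tag{3}$$
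On the fold $I_k$, the inputs $Z_i=\omega_iB_i$ define $\hat r_k$, and the inputs $Z_i=1$ define $\hat q_k$.

**Step 3: combination.** With fold indices taken modulo 3,
$$\hat\theta=\frac1n\sum_{k=1}^3\sum_{i\in I_k}\Big\{\hat r_{k+1}(A_i)+\omega_i\,\hat q_{k+2}(A_i)\big(B_i-\hat r_{k+1}(A_i)\big)\Big\}. \tag{4}$$

### 2.2. ASSUMPTIONS

Fix $\Lambda\ge3$. For $s>0$, let $p$ be the largest integer smaller than $s$. The class $\mathcal C^s$ consists of the functions on $\mathbb B$ whose Fréchet derivatives satisfy, in operator norm,
$$\|D^ig\|\le\Lambda\quad(0\le i\le p),\qquad \|D^pg(x)-D^pg(y)\|\le\Lambda\|x-y\|^{s-p}.$$
The class $\mathcal C^s_{HS}$ is defined in the same way with Hilbert–Schmidt norms. The two classes coincide for $s\le2$.

Let $\varphi$ be an increasing bijection from $[0,2]$ onto $[0,1]$. Put $h_N=\varphi^{-1}(1/N)$ for $N\ge1$, and $h_{1/2}=2$.

**(W1)** $\mathbb P(\|A-a\|\le h)\ge\varphi(h)$ for all $a\in\operatorname{supp}\mu$ and $0<h\le2$.

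**(W2)** $r\in\mathcal C^s$ and $\operatorname{Var}(B\mid A)\le\Lambda$.

**(W3)** $q\in\mathcal C^t$. In particular $\varrho\ge1/\Lambda$.

Let $\mathcal P$ be the class of laws satisfying (W1)–(W3), and let
$$\mathcal R_n=\inf_{\tilde\theta}\sup_{\mathcal P}\mathbb E(\tilde\theta-\theta)^2 ,$$
where the infimum is over all estimators. Constants $c,C>0$ depend only on $\varphi,s,t,\Lambda$.

### 2.3. COMMENTS ON THE ASSUMPTIONS

Following [1], we call $\varphi$ *fractal of order $d$* if $\varphi(h)\asymp h^d$, and *exponential of order $\tau$* if $-\log\varphi(h)\asymp h^{-\tau}$, as $h\to0$. The support of $\mu$ is unknown and need not be a manifold. No local design matrix is assumed invertible.

The upper bounds use (W1) only through the following consequence, obtained by counting disjoint balls.

**(W1′)** For $0<h\le 2$, every subset of $\operatorname{supp}\mu$ with mutual distances greater than $2h$ has at most $1/\varphi(h)$ points.

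## 3. RESULTS AND DISCUSSION

### 3.1. RESULTS

**Theorem 1.** *Let $s,t>0$ and $\rho=\min(s,2)+\min(t,2)$.*

*(i) $\mathcal R_n=O(1/n)$ if and only if*
$$\limsup_{h\to0}\frac{h^{2\rho}}{\varphi(h)}<\infty .$$

*(ii) A uniformly efficient estimator on $\mathcal P$ exists if and only if $h^{2\rho}/\varphi(h)\to0$ as $h\to0$.*

*(iii) If $\varphi$ is fractal of order $d>2\rho$, then for large $n$*
$$c\,(n\log n)^{-2\rho/d}\le\mathcal R_n\le C\,n^{-2\rho/d}.$$
*If $\varphi$ is exponential of order $\tau$, then $\mathcal R_n\asymp(\log n)^{-2\rho/\tau}$.*

*The upper bounds in (i) and (iii) are attained by (4) with $G(z)=1+z$ and $\eta=1/2$. This estimator does not depend on $\varphi,s,t$ or $\Lambda$.*

*Proof:* Put $s^*=\min(s,2)$ and $t^*=\min(t,2)$. Then $\mathcal C^s\subset\mathcal C^{s^*}_{HS}$ and $\mathcal C^t\subset\mathcal C^{t^*}_{HS}$. Theorem 3 below, applied with the orders $s^*$ and $t^*$, gives the sufficiency in (i) and (ii).

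It also gives the upper bounds in (iii). Indeed, the quantity $\Gamma(n)$ defined there is of order $n^{1-2\rho/d}$ in the fractal case and $n(\log n)^{-2\rho/\tau}$ in the exponential case. The remaining assertions are Theorem 4. ∎

We first prove the general inequality on which Theorem 3 rests.

**Theorem 2.** *Let $A$ have any law on any measurable space. Assume $q\le\Lambda$, $\mathbb Er(A)^2<\infty$ and $\operatorname{Var}(B\mid A)\le\sigma^2$. In (3), let $K$ be any measurable positive semidefinite kernel built from the first half of the fold, by the same rule in each fold. Suppose that $K(x,x)\le1$ and that its reproducing kernel space $\mathcal H$ is separable. For $g=r,q$ put*
$$\varepsilon_g^2=\mathbb E\inf_{u\in\mathcal H}\Big\{\|g-u\|_P^2+\frac{\|u\|_{\mathcal H}^2}{m\eta}\Big\}.$$
*Then, with $C$ depending only on $\Lambda$,*
$$\mathbb E(\hat\theta-\bar\psi_n)^2\le C\Big\{\varepsilon_r^2\varepsilon_q^2+\frac{\varepsilon_r^2+\sigma^2\varepsilon_q^2+\eta\sigma^2}{n}\Big\}. \tag{5}$$

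The proof uses the following lemma.

**Lemma 1.** *Fix $K$. Let $(A_i,\omega_i,Z_i)$ be i.i.d. and let $g$ satisfy $\|g\|_P<\infty$. Suppose that $\xi=Z-\omega g(A)$ satisfies $\mathbb E[\xi\mid A]=0$ and $\mathbb E[\xi^2\mid A]\le\sigma^2\varrho(A)$. By linearity of (3), write $\hat g=\hat g'+\hat g''$, where $\hat g'$ has inputs $\omega_ig(A_i)$ and $\hat g''$ has inputs $\xi_i$. Let $\varepsilon^2$ be the infimum appearing in Theorem 2. Then:*

*(a) $\mathbb E\|\hat g'-g\|_P^2\le2\varepsilon^2$;*

*(b) $\mathbb E\hat g'(x)^2\le2m\varepsilon^2$ for every $x$;*

*(c) $\mathbb E\hat g''(x)^2\le\eta\sigma^2$ for every $x$;*

*(d) $\mathbb E\langle\hat g'',f\rangle_P^2\le2\sigma^2\|f\|_P^2/m$ for every fixed $f$.*

*Proof:* Fix $u\in\mathcal H$, and put
$$a_i=\omega_i\big(g(A_i)-g'_{i-1}(A_i)\big),\qquad d_i=\omega_i\big(g(A_i)-u(A_i)\big).$$
The reproducing property, $K(x,x)\le1$ and $\eta\le1/2$ give
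$$\|g_i'-u\|_{\mathcal H}^2-\|g'_{i-1}-u\|_{\mathcal H}^2\le2\eta a_i(d_i-a_i)+\eta^2a_i^2\le2\eta d_i^2-\eta a_i^2 .$$
Sum and take expectations. For every $k\le m$,
$$\mathbb E\|g_k'-u\|_{\mathcal H}^2+\eta\sum_{i=0}^{k-1}\mathbb E\|g_i'-g\|_P^2\le\|u\|_{\mathcal H}^2+2m\eta\|g-u\|_P^2 .$$
Taking $k=m$ and using Jensen's inequality proves (a). The same inequality gives $\mathbb E\|g_k'\|_{\mathcal H}^2\le4m\eta\varepsilon^2$. This proves (b), because $|v(x)|\le\|v\|_{\mathcal H}$ for $v\in\mathcal H$.

Let $\iota$ be the inclusion of $\mathcal H$ in $L^2(\varrho\,d\mu)$, and let $T=\iota^*\iota$. Then $0\le T\le I$, and
$$g_i''=(I-\eta T)g''_{i-1}+\eta\zeta_i,\qquad \zeta_i=\big(\xi_i-\omega_ig''_{i-1}(A_i)\big)K(A_i,\cdot)+Tg''_{i-1}.$$
The $\zeta_i$ are martingale differences, so $\mathbb Eg_i''=0$. We prove by induction that
$$\mathbb E\langle g_i'',v\rangle_{\mathcal H}^2\le\eta\sigma^2\|v\|_{\mathcal H}^2\quad\text{for all }v\in\mathcal H. \tag{6}$$
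Assume (6) for $i-1$. Given the $i$-th observation, $g''_{i-1}(A_i)$ is centred and has variance at most $\eta\sigma^2$. A conditional variance is at most the conditional second moment, so
$$\mathbb E\langle\zeta_i,v\rangle_{\mathcal H}^2\le\mathbb E\Big[\big(\xi_i-\omega_ig''_{i-1}(A_i)\big)^2v(A_i)^2\Big]\le(1+\eta)\sigma^2\|v\|_P^2\le\tfrac32\sigma^2\|v\|_P^2. \tag{7}$$
Also $\|(I-\eta T)v\|_{\mathcal H}^2\le\|v\|_{\mathcal H}^2-\tfrac32\eta\|v\|_P^2$. Hence
$$\mathbb E\langle g_i'',v\rangle_{\mathcal H}^2\le\eta\sigma^2\big(\|v\|_{\mathcal H}^2-\tfrac32\eta\|v\|_P^2\big)+\tfrac32\eta^2\sigma^2\|v\|_P^2 ,$$
which is (6). Taking $v=K(x,\cdot)$ and averaging proves (c).

Finally, put $S_l=\eta\sum_{i=0}^{l-1}(I-\eta T)^i$. Then
$$\langle\hat g'',f\rangle_P=\frac1m\sum_{k=1}^{m-1}\langle\zeta_k,S_{m-k}\iota^*f\rangle_{\mathcal H}.$$
The operator $\iota S_l\iota^*=I-(I-\eta\iota\iota^*)^l$ has norm at most one. The summands are orthogonal, so (7) gives (d). ∎

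*Proof of Theorem 2:* By Minkowski's inequality it is enough to treat one fold in (4). The estimators $\hat r$ and $\hat q$ evaluated on it are independent of each other and of that fold. Put $\delta_r=\hat r-r$ and $\delta_q=\hat q-q$. A summand of (4) minus $\psi$ equals
$$\delta_r(A)\big(1-\omega q(A)\big)+\omega\delta_q(A)\big(B-r(A)\big)-\omega\delta_q(A)\delta_r(A).$$
Given the other folds, these variables are i.i.d. with mean $-\langle\delta_q,\delta_r\rangle_P$. Moreover,
$$\mathbb E[(1-\omega q(A))^2\mid A]=q(A)-1\le\Lambda^2\varrho(A).$$
The mean square of their average is therefore at most
$$\mathbb E\langle\delta_q,\delta_r\rangle_P^2+\frac3{2m}\,\mathbb E\Big[\Lambda^2\|\delta_r\|_P^2+\sigma^2\|\delta_q\|_P^2+\|\delta_q\delta_r\|_P^2\Big]. \tag{8}$$

Lemma 1 applies to $\hat r$ with noise level $\sigma$, and to $\hat q$ with noise level $\Lambda$. After averaging over the kernel, its bounds hold with $\varepsilon_r$ and $\varepsilon_q$. By (a) and (c),
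$$\mathbb E\|\delta_r\|_P^2\le4\varepsilon_r^2+2\eta\sigma^2,\qquad \mathbb E\|\delta_q\|_P^2\le4\varepsilon_q^2+2\eta\Lambda^2 .$$

For the first term of (8), write
$$\langle\delta_q,\delta_r\rangle_P=\langle\hat q'-q,\hat r'-r\rangle_P+\langle\hat q'-q,\hat r''\rangle_P+\langle\hat q'',\delta_r\rangle_P .$$
Independence, (a) and (d) give
$$\mathbb E\langle\delta_q,\delta_r\rangle_P^2\le3\Big(4\varepsilon_q^2\varepsilon_r^2+\frac{4\sigma^2\varepsilon_q^2}m+\frac{2\Lambda^2}m\,\mathbb E\|\delta_r\|_P^2\Big).$$

For the last term, (b) and (c) give $\mathbb E\delta_q(x)^2\le C(1+m\varepsilon_q^2)$ for every $x$. Split $\delta_r=(\hat r'-r)+\hat r''$, and use independence with (a) and (c):
$$\mathbb E\|\delta_q\delta_r\|_P^2\le C(1+m\varepsilon_q^2)\,\varepsilon_r^2+2\eta\sigma^2\,\mathbb E\|\delta_q\|_P^2 .$$
Substituting these bounds in (8) proves (5). ∎

We now apply this inequality to the kernel (2).

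**Theorem 3.** *Assume (W1′), $\operatorname{Var}(B\mid A)\le\sigma^2$, $r\in\mathcal C^s_{HS}$ and $q\in\mathcal C^t_{HS}$, with $s,t>0$. Take $G(z)=e^z$ or, if $s,t\le2$, $G(z)=1+z$. In this theorem $\rho=s+t$. Put*
$$\Gamma(n)=\sup_{h_n\le h\le2}\frac{h^{2\rho}}{\varphi(h)} .$$

*(a) For $\eta=1/2$, $\ \mathbb E(\hat\theta-\theta)^2\le C(\sigma^2+\Gamma(n))/n$.*

*(b) If $\sigma$ is fixed and $h^{2\rho}/\varphi(h)\to0$, then $\hat\theta$ is uniformly efficient for a sequence $\eta_n\to0$ depending only on $\varphi,s,t$. If $\varphi$ is fractal of order $d<2\rho$, one may take $\eta_n=1/\log n$.*

**Lemma 2.** *Assume (W1′) and $g\in\mathcal C^s_{HS}$. Take $G(z)=e^z$ or, if $s\le2$, $G(z)=1+z$. Then $\varepsilon_g^2\le Cb_m(s)/\eta$, where*
$$b_m(s)=\frac1m\sum_{j=0}^M(1+M-j)^2\,2^j\,h_{2^{j-1}}^{2s}.$$

*Proof:* We begin with two geometric bounds. If $l_j<\infty$, the set $\mathcal N_{l_j+1}$ has more than $2^j$ points at mutual distances greater than $2^{-l_j}$. By (W1′), $\varphi(2^{-l_j-1})<2^{-j}$. Hence
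$$R_j\le8h_{2^j}\qquad(-1\le j\le M). \tag{9}$$

Next, a maximal separated set partitions the support into at most $2^j$ cells of diameter at most $4h_{2^j}$. Let $p_1,p_2,\dots$ be their masses. For an independent copy $A$,
$$\mathbb P\big(\Delta(A)>4h_{2^j}\big)\le\sum_kp_k(1-p_k)^m\le2^j/m .$$
Summing over the ranges $4h_{2^j}<\Delta\le4h_{2^{j-1}}$ and $\Delta\le4h_{2^M}$ gives
$$\mathbb E\Delta(A)^{2s}\le Cb_m(s). \tag{10}$$

Let $\mathcal T_c$ be the Taylor polynomial of $g$ of degree $p$ at $c$. For $c\in\mathcal N_{l_j}$ with $j\ge1$, let $c'$ be its ancestor in $\mathcal N_{l_{j-1}}$. For $j=0$, put $\mathcal T_{c'}=0$. Define
$$u=\sum_{j=0}^M\sum_{c\in\mathcal N_{l_j}}1_{E_{j,c}}\,(\mathcal T_c-\mathcal T_{c'}).$$

Given $x$, the levels $j$ with $\Delta(x)<R_{j-1}$ form an initial segment $0,\dots,j(x)$, and $R_{j(x)}\le\Delta(x)$. The sum telescopes to $u(x)=\mathcal T_{c_{j(x)}(x)}(x)$. By (1) and Taylor's formula,
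$$|g(x)-u(x)|\le\Lambda(2\Delta(x))^s .$$
Thus (10) gives $\mathbb E\|g-u\|_P^2\le Cb_m(s)$.

It remains to bound the norm of $u$. Since $\|c-c'\|\le R_{j-1}$, Taylor's formula for $D^ig$ gives
$$\|D^i(\mathcal T_c-\mathcal T_{c'})(c)\|_{HS}\le\Lambda R_{j-1}^{s-i}\qquad(0\le i\le p).$$
For $j=0$ this holds because $R_{-1}\ge1$. In the variable $y=(x-c)/(2R_{j-1})$ we therefore have
$$\mathcal T_c-\mathcal T_{c'}=\sum_{i\le p}\langle F_i,y^{\otimes i}\rangle,\qquad \|F_i\|_{HS}\le\Lambda2^iR_{j-1}^s/i! .$$
For the kernel $G(\langle y,y'\rangle)$, the squared norm of this polynomial is at most
$$\sum_ii!\,\|F_i\|_{HS}^2\le e^4\Lambda^2R_{j-1}^{2s}.$$
For a weighted sum of kernels, the squared norm of a sum is at most the sum of the squared norms divided by the weights. Level $j$ has at most $2^j$ terms. With (9), this gives $\|u\|_{\mathcal H}^2\le Cm\,b_m(s)$. ∎

*Proof of Theorem 3:* Put $\Gamma_j=2^jh_{2^{j-1}}^{2\rho}$. For $j\ge1$ this is $2h^{2\rho}/\varphi(h)$ at $h=h_{2^{j-1}}$. Hence $\Gamma_j\le2\Gamma(n)$ for $0\le j\le M$. Setting $k=M-j$,
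$$b_m(s)\le Cm^{-s/\rho}\sum_{k=0}^M(1+k)^2\,2^{-k(1-s/\rho)}\,\Gamma_{M-k}^{s/\rho}, \tag{11}$$
and likewise for $t$. The coefficients are summable because $s<\rho$ and $t<\rho$. Therefore
$$b_m(s)\,b_m(t)\le C\,\Gamma(n)/n .$$
Taking $u=0$ shows that $\varepsilon_r,\varepsilon_q\le\Lambda$. Also $\operatorname{Var}\psi\le\Lambda^2+\Lambda\sigma^2$ and $\Gamma(n)\ge1$. Part (a) now follows from (5) and Lemma 2.

In case (b), $\Gamma_j\to0$. Dominated convergence in (11) gives $\kappa_n:=n\,b_m(s)b_m(t)\to0$. Choose
$$\eta_n=\min\{1/2,\ \kappa_n^{1/3}+1/\log n\}.$$
Then $n\varepsilon_r^2\varepsilon_q^2\le C\kappa_n/\eta_n^2\to0$, while $\varepsilon_r$, $\varepsilon_q$ and $\eta_n$ tend to zero. All these bounds are uniform, so (5) gives uniform efficiency. In the fractal case with $d<2\rho$, $\kappa_n$ is at most a negative power of $n$, and $\eta_n=1/\log n$ suffices. ∎

**Corollary 1.** *Let $A$ have any law on the unit ball of $\mathbb R^d$, assume (W2) and (W3), and take $G(z)=e^z$. If $s+t\ge d/2$ and $\eta=1/2$, then $\mathbb E(\hat\theta-\theta)^2\le C/n$. If $s+t>d/2$ and $\eta=1/\log n$, then $\hat\theta$ is uniformly efficient.*

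*Proof:* A volume comparison gives (W1′) with $\varphi(h)\asymp h^d$. Operator and Hilbert–Schmidt norms are equivalent in fixed dimension. Apply Theorem 3 with a larger $\Lambda$. ∎

We turn to the lower bounds. From now on $\rho=s^*+t^*$, as in Theorem 1.

**Theorem 4.** *The following hold even if $\mathcal P$ is restricted to responses in $\{0,1\}$.*

*(a) If $\limsup_{h\to0}h^{2\rho}/\varphi(h)=\infty$, then $\limsup_n n\mathcal R_n=\infty$.*

*(b) If $\limsup_{h\to0}h^{2\rho}/\varphi(h)>0$, then no estimator is uniformly efficient.*

*(c) If $\varphi$ is fractal of order $d>2\rho$, or exponential, then $\mathcal R_n\ge c\,h_{n\log n}^{2\rho}$ for large $n$.*

*Proof:* **The design.** Take $h\le1$ and an integer $N$ with $10N\varphi(h)\le1$. Let $z_1,\dots,z_N$ be orthonormal, and put $x_v=hz_v/2$. These points form a set of diameter at most $h$. Any law on them with all masses at least $1/(10N)$ satisfies (W1).

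**The nuisance functions.** For signs $U=(U_v)$, let
$$Q_U(x)=4\sum_vU_v\langle x,z_v\rangle^2 .$$
On $\mathbb B$, this function and its first two derivatives are bounded in operator norm by 8, whatever $N$ is. Its higher derivatives vanish, and $Q_U(x_v)=U_vh^2$.

For $s\ge2$ we use $Q_U$ itself. For $s<2$ we use $h^{s-2}Q_U(x)\chi(\|x\|^2/h^2)$, where $\chi$ is smooth, equals 1 on $[0,1/4]$ and vanishes on $[1,\infty)$. The $i$-th derivative of this function is $O(h^{s-i})$ for $i=0,1,2$. By interpolation, its Hölder norm of order $s$ is bounded.

Consequently there is $c_*\in(0,1/4]$ with the following property. For $0<\alpha\le c_*h^{s^*}$, $0<\beta\le c_*h^{t^*}$ and any signs $U,V$, there are $r\in\mathcal C^s$ with values in $[0,1]$ and $q\in\mathcal C^t$ with values in $[1,3]$ such that
$$r(x_v)=\tfrac12+\alpha U_v,\qquad q(x_v)=2+\beta V_v .$$
Given $\lambda_v\ge1$, let $\mu\{x_v\}$ be proportional to $\lambda_vq(x_v)$. Given $A$, let $B$ be Bernoulli with mean $r(A)$. Then
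$$\theta-\frac12=\alpha\,\frac{\sum_v\lambda_vU_v(2+\beta V_v)}{\sum_v\lambda_v(2+\beta V_v)}. \tag{12}$$

**Reduction to counts.** At $x_v$, the outcomes "observed 1", "observed 0" and "missing" have probabilities proportional to
$$\lambda_v\big(\tfrac12+\alpha U_v,\ \tfrac12-\alpha U_v,\ 1+\beta V_v\big). \tag{13}$$
Consider independent Poisson counts whose means are $\nu$ times (13), where $\nu N\ge2n$. Their total is at least $n$ with probability $1-o(1)$, uniformly in the parameters. Putting the counted outcomes in random order then produces an $n$-sample from the model.

Thus, for any two priors, the total variation distance between the mixture laws of the $n$-sample is at most that between the mixture laws of the counts, plus $o(1)$.

Suppose the first of these distances is at most $\delta+o(1)$. Suppose also that under the prior $\pm$, with probability $1-o(1)$, the law belongs to $\mathcal P$ and $\pm(\theta-1/2)\ge z>0$. Using the sign of $\tilde\theta-1/2$ as a test gives
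$$\mathcal R_n\ge\tfrac12z^2(1-\delta-o(1)). \tag{14}$$

**Parts (a) and (b).** Put $N=\lfloor1/(10\varphi(h))\rfloor$. In case (b) there are $\gamma>0$ and a sequence $h\to0$ along which $c_*^2h^\rho\sqrt N\ge\gamma$. In case (a) this holds for every $\gamma$. For a constant $D>0$, choose
$$\alpha=c_*h^{s^*},\qquad \beta=\frac\gamma{\alpha\sqrt N},\qquad n=\lfloor N/D\rfloor,\qquad \nu=\frac{2n}N .$$
Let $\lambda_v=1$, let the $U_v$ be independent uniform signs, and let $V_v=\pm U_v$ under the prior $\pm$. All these laws belong to $\mathcal P$. Since $\beta\sqrt N=\gamma/\alpha\to\infty$, (12) gives
$$\sqrt n\,(\theta-\tfrac12)\to\pm\frac\gamma{2\sqrt D}\quad\text{in probability}. \tag{15}$$
By Lemma 3 below, the two mixtures are at distance at most $2C_1\gamma/D+o(1)$.

For (a), take $D=4C_1\gamma$. Then (14) and (15) give $\limsup n\mathcal R_n\ge c\gamma$, and $\gamma$ is arbitrary.

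For (b), suppose that $\tilde\theta$ is uniformly efficient. In these models $\psi$ is uniformly bounded and $\operatorname{Var}\psi\to1/2$ uniformly. By the central limit theorem and (15), the probability of $\{\tilde\theta>1/2\}$ under the mixture $\pm$ tends to $\Phi(\pm\gamma/\sqrt{2D})$, where $\Phi$ is the standard normal distribution function. The difference of these limits is of order $\gamma/\sqrt D$. For large $D$ it exceeds $2C_1\gamma/D$, a contradiction.

**Part (c).** Take
$$L=\lceil3\log_2n\rceil,\qquad \nu=\frac1{12eL},\qquad N=\lceil2n/\nu\rceil,\qquad h=h_{10N},$$
with $\alpha=c_*h^{s^*}$ and $\beta=c_*h^{t^*}$. Draw the triples $(\lambda_v,U_v,V_v)$ independently from the law $\Pi_\pm$ of Lemma 4 below. The mixture laws of the counts are at distance at most $N2^{-L}\to0$.

We have $\mathbb E\lambda\le2$ and $\mathbb E\lambda^2\le2L^2$. Hence $\sum_v\lambda_v\le3N$ with probability $1-o(1)$. On this event the denominator in (12) is at most $9N$, and the law belongs to $\mathcal P$.

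The numerator of the fraction in (12) has mean of sign $\pm$ and of modulus at least $e^{-3}\beta N$. Its variance is at most $18NL^2$. Under either hypothesis on $\varphi$, $\beta\sqrt N/L\to\infty$. Therefore (14) applies with $\delta=0$ and $z=e^{-3}\alpha\beta/18$. Finally, $h_{10N}\asymp h_{n\log n}$ in both cases. ∎

**Lemma 3.** *For the priors used in parts (a) and (b), the mixture laws of the counts are at total variation distance at most $C_1\nu\alpha\beta\sqrt N$, where $C_1$ is an absolute constant.*

*Proof:* At one point, let $P^1_U$ be the law of the first two counts and $P^2_V$ the law of the third. Put $\bar P^i=(P^i_++P^i_-)/2$ and $\dot P^i=(P^i_+-P^i_-)/2$. The two mixtures at this point are
$$\bar P^1\otimes\bar P^2\pm\dot P^1\otimes\dot P^2 .$$
Each has $\chi^2$-divergence $\chi_1\chi_2$ from $\bar P^1\otimes\bar P^2$, where
$$\chi_i=\sum\frac{(\dot P^i)^2}{\bar P^i}\le\sum\Big(\sqrt{P^i_+}-\sqrt{P^i_-}\Big)^2 .$$
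For Poisson vectors with means $(a_k)$ and $(a_k')$, the last sum is at most $\sum_k(\sqrt{a_k}-\sqrt{a_k'})^2$. Thus $\chi_1\le C\nu\alpha^2$ and $\chi_2\le C\nu\beta^2$.

Over the $N$ independent points, each divergence is at most $\exp(CN\nu^2\alpha^2\beta^2)-1$. Total variation distance is bounded by one, and by half the square root of the divergence. The triangle inequality completes the proof. ∎

**Lemma 4.** *Let $L\ge2$ be an integer and $\nu=1/(12eL)$. There are laws $\Pi_\pm$ of $(\lambda,U,V)$ on $[1,L^2]\times\{-1,1\}^2$ such that*
$$\mathbb E\lambda\le2,\qquad \mathbb E\lambda U=0,\qquad \pm\mathbb E\lambda UV\ge e^{-3},$$
*and such that the two mixture laws of the counts at one point are at total variation distance at most $2^{-L}$.*

*Proof:* By Chebyshev's extremal theorem, the distance in $C[1,L^2]$ from the constant 1 to the span of $\lambda,\dots,\lambda^L$ equals
$$1\Big/\cosh\Big(L\operatorname{arccosh}\frac{L^2+1}{L^2-1}\Big)\ge\exp\Big(-\frac{2L}{\sqrt{L^2-1}}\Big)\ge e^{-3}.$$
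By the Hahn–Banach and Riesz theorems, there is a signed measure $\varsigma$ on $[1,L^2]$, of total variation norm one, such that
$$\int d\varsigma\ge e^{-3},\qquad \int\lambda^k\,d\varsigma=0\quad(1\le k\le L).$$
Complete $|\varsigma|(d\lambda)/\lambda$ to a probability $\pi$ by adding mass at 1. Define
$$\Pi_\pm(d\lambda,U,V)=\tfrac14\big[\pi(d\lambda)\pm UV\,\varsigma(d\lambda)/\lambda\big].$$
These are probability measures with the stated moments.

Let $(w_1,w_2,w_3)$ be the vector in (13) divided by $\lambda_v$. On $\mathbb Z^3$ put $W=\sum_iw_i(\delta_{e_i}-\delta_0)$, where $e_1,e_2,e_3$ are the unit vectors. Its total variation norm is at most 6. Given $(\lambda,U,V)$, the law of the counts is the convolution exponential $\sum_k(\nu\lambda)^kW^{*k}/k!$. The difference of the two mixtures is therefore
$$\frac12\sum_{k\ge0}\frac{\nu^k}{k!}\Big(\sum_{U,V}UV\,W^{*k}\Big)\int\lambda^{k-1}\,d\varsigma .$$
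The terms $k=0,1$ vanish because $W$ is affine in $(U,V)$. The terms $2\le k\le L+1$ vanish by the choice of $\varsigma$. The remaining terms have total norm at most
$$2\sum_{k\ge L+2}\Big(\frac{6e\nu L^2}k\Big)^k\le2\sum_{k\ge L+2}2^{-k}=2^{-L}. \qquad ∎$$

### 3.2. DISCUSSION AND COMMENTS

**On the dimension eight.** For fractal $\varphi$ of order $d$, root-n estimation is possible exactly when $d\le2\rho$, and uniformly efficient estimation exactly when $d<2\rho$. Since $\rho\le4$, the root-n rate is impossible for $d>8$. For $s,t\ge2$, the proof of Theorem 4 uses only quadratic functionals $r$ and $1/\varrho$.

The obstruction is that a quadratic form of bounded operator norm can take independent signs in arbitrarily many directions. If the derivatives are controlled in Hilbert–Schmidt norm, Theorem 3 shows that $d\le2(s+t)$ is sufficient for all orders.

**On the recursion.** The error $1-\omega q(A)$ is correlated with $\omega$, and $\omega$ also enters the design matrix of a least squares fit. Inverting that matrix can create a bias. In (3), each error is multiplied only by operators built from later observations. The noise part of $\hat q$ is therefore exactly centred, and Lemma 1(d) shows that it averages out at rate $n^{-1/2}$. This holds even when $\hat q$ is not consistent.

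**On the scope.** Theorem 1 concerns the worst case over all laws with a given small-ball lower bound, and the least favourable laws depend on $n$. It does not conflict with faster rates at a fixed law or under further geometric assumptions. Unbounded covariates, such as nondegenerate Gaussian processes, are not covered. In the fractal case $d>2\rho$, our bounds on $\mathcal R_n$ differ by the factor $(\log n)^{2\rho/d}$, and we have not closed this gap.

## 4. APPLICATION TO THE HAZARD FUNCTION

Fix $b\in\mathbb R$. Let $f(a,\cdot)$ and $F(a,\cdot)$ be the conditional density and distribution function of $B$, and let $f_B$ and $F_B$ be their marginal counterparts. We estimate the hazard of the whole population,
$$\vartheta=\frac{f_B(b)}{1-F_B(b)} .$$
Assumption (W2) is replaced by the following.

**(W4)** $F(\cdot,b)\in\mathcal C^s$, and $f(\cdot,y)\in\mathcal C^s$ for $|y-b|\le1$. Moreover $|f_B''|\le\Lambda$ on $[b-1,b+1]$, and $F_B(b)\le3/4$.

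**Corollary 2.** *Assume (W1), (W3) and (W4), with $\varphi$ fractal of order $d$. If $d\le5\rho/2$, the minimax mean squared error for $\vartheta$ has the complete-data order $n^{-4/5}$. If $d>5\rho/2$, it lies between $c(n\log n)^{-2\rho/d}$ and $Cn^{-2\rho/d}$ for large $n$. In particular, the complete-data rate is unattainable for $d>10$, whatever $s$ and $t$ are.*

*Proof:* Put $e_n=n^{-1/5}$. Apply (4), with $\eta=1/2$, to the responses $(2e_n)^{-1}1\{|B-b|\le e_n\}$ and $1\{B\le b\}$. Call the results $\hat f$ and $\hat F$.

Both regression functions belong to $\mathcal C^{s^*}$, the first as an average of the functions $f(\cdot,y)$. The conditional variances are at most $\Lambda/(2e_n)$ and 1. The smoothing bias of the first response is $O(e_n^2)$. By Theorem 3(a), both mean squared errors are $O(n^{-4/5}+n^{-2\rho/d})$.

The estimator $\hat\vartheta=\hat f/(1-\min\{\hat F,3/4\})$ satisfies
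$$|\hat\vartheta-\vartheta|\le4|\hat f-f_B(b)|+16\Lambda|\hat F-F_B(b)| ,$$
which proves the upper bounds.

For the lower bound $n^{-4/5}$, take $A$ constant and $\varrho=1$. Compare the $N(b,1)$ density with its perturbation by $c\,e_n^2\chi_0((\cdot-b)/e_n)$. Here $\chi_0$ is smooth, even and compactly supported, with integral zero and $\chi_0(0)\ne0$. Both densities give $F_B(b)=1/2$. Their $n$-sample Kullback–Leibler divergence is bounded, and their hazards at $b$ differ by order $e_n^2$. The two-point method [23, Chapter 2] gives the bound.

Finally, let $d>5\rho/2$. In the models of Theorem 4(c), replace each binary response $Y$ by an independent draw from $N(b,(1+Y)^2)$. This is a known randomization of the observed data. The resulting laws satisfy (W4), and $\vartheta=(2-\theta)/\sqrt{2\pi}$. The lower bound for $\theta$ therefore applies to $\vartheta$. ∎

## 5. CONCLUSIONS

For a bounded functional covariate under positivity, the single ratio $h^{2\rho}/\varphi(h)$ decides whether the mean of a response missing at random admits uniformly root-n or uniformly efficient estimation. This gives a precise measure of the benefit of second order smoothing. For fractal covariates, the admissible dimension doubles from four to eight, and higher Fréchet smoothness cannot raise it further.

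The estimator needs no bandwidth, number of neighbours or basis truncation. The inequality behind it holds for any covariate law, and it also gives the root-n rate in $\mathbb R^d$ down to and including $s+t=d/2$. The exact logarithmic factor in the slow fractal regime remains open.
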